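# On the Value of Head Speed for Flow-Time Sequencing in Linear Storage Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the offline sequencing of $n$ equally weighted read requests with release times on a single-track tape. The objective is total flow time, and a head of speed $v$ is compared with an optimal head of speed one. For every fixed $v>1$, we give an approximation scheme that runs in time $n^{O(\log\log n)}$ and, for every fixed $c>0$, a polynomial-time $O((\log n)^c)$-approximation. Under the Exponential Time Hypothesis, both results are optimal for every fixed $1<v<2$. No constant ratio is attainable in time $n^{o(\log\log n)}$, and no ratio $(\log n)^{o(1)}$ is attainable in polynomial time. Finally, we show that this barrier disappears at a larger constant speed, where a constant ratio is attainable in polynomial time.

## 1 Introduction

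A user of a tape archive experiences the time between submitting a request and receiving the file. The known approximation guarantees for tape sequencing concern a different quantity, the time elapsed since the beginning of operations. The two agree for a single batch. When requests arrive over a long horizon, however, the second quantity is dominated by the release times, and a constant-factor guarantee says little about waiting.

Cardonha, Cire, and Villa Real (2021) address this distinction through the *adjusted response time*, which subtracts the release time of each request. They show that no online policy is competitive for it. Their argument depends on the policy not knowing the future. It leaves open whether good schedules can be computed when the arrivals are known.

In this work, we study that question with speed augmentation, a standard way to analyze flow-time objectives. The algorithm's head moves at speed $v$, while the benchmark's head moves at speed one. We ask how much computation a faster drive can replace.

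The difficulty is that a request can be left behind and served much later. A schedule must therefore keep track of commitments on about $\log n$ time scales at once. We show that a slightly faster head needs only $O(\log\log n)$ bits per scale to describe these commitments. We also show that, below speed two, this many bits per scale can be made to carry a hard computation.

*Summary of contributions.* The table lists our results for $n$ equally weighted requests. The constants $v$, $\epsilon>0$, and $c>0$ are fixed, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| Speed | Ratio | Running time | Result |
|---|---|---|---|
| $v>1$ | $1+\epsilon$ | $n^{O(\log\log n)}$ | Theorem 1 |
| $v>1$ | $O((\log n)^c)$ | polynomial | Theorem 1 |
| $v<2$ | any constant | not $n^{o(\log\log n)}$ | Theorem 2 |
| $v<2$ | $(\log n)^{o(1)}$ | not polynomial | Theorem 2 |
| $v=330$ | a constant | polynomial | Theorem 3 |

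Thus, under ETH, every constant ratio greater than one has complexity $n^{\Theta(\log\log n)}$ at every speed $1<v<2$. The first four rows hold whether waiting ends at the start or at the end of the read. The last row is proved for the latter convention.

*Paper structure.* §2 reviews related work, and §3 formalizes the problem. §4 develops the approximation scheme, §5 proves the matching lower bound, and §6 treats a much faster head. §7 concludes. The proofs of two auxiliary lemmas are in the appendix.

## 2 Related Work

Without release times, unweighted tape sequencing has simple 3-approximations and an exact quartic algorithm (Cardonha and Villa Real 2016, Cardonha et al. 2021, Honoré et al. 2022). With release times it is NP-hard (Cardonha and Villa Real 2018). We are not aware of a published approximation guarantee for its flow-time objective.

If files have negligible size, the problem becomes the traveling repairperson problem on a line (Afrati et al. 1986, Tsitsiklis 1992). Sitters (2014) gives a polynomial-time approximation scheme on trees that allows release times, but its objective is total completion time. Time windows on a line are studied by Bar-Yehuda et al. (2005) and by Gao et al. (2016). The latter record the extreme positions reached in dyadic time intervals, an idea we also use. Our new step is to restrict these positions to polylogarithmically many candidates.

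Speed augmentation is due to Kalyanasundaram and Pruhs (2000). On a single machine, nonpreemptive total flow time is NP-hard to approximate within $n^{1/2-\epsilon}$ (Kellerer et al. 1999). Constant speed yields a constant ratio in polynomial time (Bansal et al. 2007), and speed $1+\epsilon$ yields a quasi-polynomial scheme (Im et al. 2015). These results do not cover tapes, where repositioning times depend on the sequence.

We use several classical ideas. Lemma 1 is an interval recursion of the kind used in the exact tape algorithms and in message aggregation on chains (Bienkowski et al. 2013). Our lower bound draws on grid-shaped constraint problems (Marx 2007), nested dissection (Lipton et al. 1979), the codes of Reed and Solomon (1960), and the crossover built from three XOR gates (see McColl 1981).

## 3 Linear Tape Sequencing with Release Times

We state the model in §3.1, give a recursion used by both algorithms in §3.2, and discuss the assumptions in §3.3.

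### 3.1 Problem Description

A tape $[0,L]$ is partitioned into files $1,\dots,N$, numbered from left to right. File $f$ occupies $[\ell_f,r_f]$ and has positive integer size $s_f$. Request $q\in\{1,\dots,n\}$ asks for file $f_q$ and has an integer release time $a_q\ge0$. Several requests may ask for the same file. After merging adjacent unrequested files, $N\le 2n+1$.

A *read* $(f,t)$ starts at $\ell_f$ at time $t$ and proceeds to $r_f$. Let $d(f,g)=s_f+|r_f-\ell_g|$. A *$v$-schedule* is a sequence of reads $(g_j,t_j)$ with
$$vt_1\ge L-\ell_{g_1},\qquad v(t_{j+1}-t_j)\ge d(g_j,g_{j+1}).$$
The function $d$ satisfies the triangle inequality, so reads can be deleted. Moreover, $d(f,g)\ge|\ell_f-\ell_g|$, with equality if $f<g$. Hence the files between two consecutive reads of $f<g$ can be read *in passing* at no cost.

Request $q$ is served by the first read $(f_q,t)$ with $t\ge a_q$. Its *adjusted response time* is $t-a_q$, and its *flow time* is $t+s_{f_q}/v-a_q$. Let $\mathrm{OPT}$ be the minimum total adjusted response time of a 1-schedule. The minimum total flow time is then $\mathrm{OPT}^+=\mathrm{OPT}+\sum_q s_{f_q}$.

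A *$v$-speed $\alpha$-approximation* is a deterministic algorithm that returns a $v$-schedule of cost at most $\alpha$ times the unit-speed optimum. A guarantee for adjusted response time implies the same guarantee for flow time. Running times omit a factor polynomial in the input length.

The case $\mathrm{OPT}=0$ is recognized by trying to start every read at its release. Otherwise $\mathrm{OPT}$ is a positive integer of polynomial length. By trying all powers of two and keeping the best schedule, we may assume that the optimum is known within a factor of two.

### 3.2 Stage Partitioning

Cardonha et al. (2021) divide a schedule into a rewind stage and a forward stage. We apply this division to each request separately. The rewind stage of $q$ ends at the first read $(f,t)$ with $t\ge a_q$ and $f\le f_q$. From then on, $q$ is served, possibly in passing, as soon as the head proceeds to a file $g\ge f_q$. The next lemma handles all rewind stages exactly.

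**Lemma 1 (Path Recursion).** *Consider a digraph whose nodes $u$ have a time $t_u$, a key $\kappa_u$, and a nonnegative price, and whose arcs go strictly forward in time. It has a source at time $-\infty$ and a sink at time $+\infty$ with key $-\infty$. Each request has a key $\kappa_q$ and charges $c(q,u)$, which are infinite at the sink. The value of a source–sink path is the sum of its prices plus $\sum_q c(q,w_q)$, where $w_q$ is its first node with time at least $a_q$ and key at most $\kappa_q$. A path of minimum value can be found in time polynomial in $n$ and the number of nodes.*

### 3.3 Practical Considerations

As in Cardonha et al. (2021), the tape has one track, reading and repositioning have the same speed, and reversals are free. Our results concern worst-case complexity. We have not optimized constants, and we make no claim about running times on tape hardware.

## 4 A Slightly Faster Head

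**Theorem 1 (Approximation Scheme).** *Fix $\epsilon\in(0,1]$. For both objectives:*

*(a) There is a $(1+\epsilon)$-speed $(1+\epsilon)$-approximation that runs in time $n^{O(\log\log n)}$.*

*(b) For every $\alpha\ge2$, possibly depending on $n$, there is a $(1+\epsilon)$-speed $\alpha$-approximation that runs in time $n^{O(1+\log\log n/\log\alpha)}$.*

We define candidate turning positions in §4.1, round an optimal schedule to them in §4.2, and search for the rounded schedule in §4.3.

We may assume that $1/\epsilon$ is a large integer and settle for speed $v=1+24\epsilon\le2$ and ratio $1+O(\epsilon)$. Constants in cost estimates are absolute, while constants in counts may depend on $\epsilon$. Let $\mathrm{OPT}\le\Phi<2\,\mathrm{OPT}$, and put
$$\delta=\frac{\epsilon\Phi}{n^2},\qquad J=\lceil\log_2(\Phi/\delta)\rceil,\qquad \theta=\frac{\epsilon}{J+1},\qquad \delta'=\frac{\delta}{2n(J+2)+2}.$$

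### 4.1 Pins and Anchors

Let $\mathcal R=\{\delta,2\delta,4\delta,\dots,2^J\delta\}$. A *dyadic interval* is a time interval $I=[i\Lambda,(i+1)\Lambda)$ with $i$ an integer and $\Lambda\in\mathcal R$. Its *due date* is $D(I)=(i+2)\Lambda$, and we write $I^+=[i\Lambda,D(I)]$. A *budget* is a number $B=2^in\delta\le4\Phi$ with integer $i\ge0$.

A pair $(t,\rho)$ is a *pin* for $B$ if more than $2B/\rho$ requests are released in $[t-\rho,t+\rho]$. Let $\mu(t,\rho)$ be the lower median of $\ell_{f_q}$ over the requests released in this window. Intuitively, a pin forces the head to be near $\mu(t,\rho)$, and the absence of a pin makes a short detour cheap.

Let $\beta(I,B)$ be the largest $\mu(t,\rho)$ over the pins for $B$ with $\rho\in\mathcal R$ and $[t-\rho,t+2\rho]\subseteq I$. The *anchors* of $I$ are the following positions, whenever they are defined:

- $\beta(I,B)$, for each budget $B$;
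- $\mu(t,4\rho)$, for each endpoint $t$ of $I$ and each $\rho\in\mathcal R$.

An interval has $O(\log n)$ anchors. They are computable in polynomial time, because a sliding window contains only $O(n)$ different sets of requests.

A file is *at* position $y$ if it is the last file with $\ell_f\le y$ or the last file with $r_f\le y$.

### 4.2 Rounding an Optimal Schedule

**Proposition 1 (Rounding).** *There is a $v$-schedule in which each request $q$ is assigned to a read $(f_q,a_q+F_q)$ with $F_q\ge0$, and in which some dyadic intervals have a designated read, called a witness, such that:*

*(a) $\sum_qF_q\le\mathrm{OPT}+O(\epsilon\Phi)\le2\Phi$. Every read starts at a multiple of $\delta'$ in $\bigcup_q[a_q,a_q+6\Phi]$.*

*(b) The witness of $I$ starts in $I^+$. For some $\rho\in\mathcal R$, its file is at a multiple $y$ of $\theta\rho$, and its left end is within $\theta\rho$ of $y$. Either $\rho=|I|$, or $y$ is within $21\rho$ of an anchor of $I$.*

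*(c) For every $q$ and $\Lambda\in\mathcal R$, some $I$ of length $\Lambda$ has $a_q+F_q\in I^+$ and a witness whose file is at least $f_q$. If $\Lambda=\delta$, this witness is the read assigned to $q$ or a later read.*

*Proof.* Take an optimal 1-schedule in which every read serves a request. Call these reads *original*, and keep their assignment to requests throughout. Delay the $j$-th read by $2j\delta$. This separates the reads by at least $2\delta$ and costs at most $2\epsilon\Phi$.

We perform one round for each $\Lambda\in\mathcal R$, in decreasing order. The estimates below show inductively that the speed stays at most $v\le2$ and that $\sum_q F_q\le2\Phi$. All quantities in a round refer to the schedule at its beginning.

*Locating the rightmost read.* Consider an interval $I$ of length $\Lambda$ in which an original read starts. Among these reads, let $(f,t)$ have the largest file. Let $B$ be the smallest budget that is at least the sum of $F_q$ over the requests whose release or assigned read is within distance $4\Lambda$ of $I$. Each request is counted for at most 20 intervals, and at most $n$ intervals are considered. The budgets of the round therefore sum to $O(\Phi)$.

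Let $\rho\in\mathcal R$ be the smallest radius below $\Lambda$ for which $(t,\rho)$ is a pin for $B$. If there is none, let $\rho=\Lambda$. In either case $(t,\rho/2)$ is not a pin; for $\rho=\delta$ this follows from $B\ge n\delta$. We claim that, if $\rho<\Lambda$, then $\ell_f$ is within $20\rho$ of an anchor of $I$.

Consider any pin $(t',\rho')$ whose window lies within distance $4\Lambda$ of $I$. At most $B/\rho'$ of its requests, which is fewer than half, have $F_q\ge\rho'$. Hence, during $[t'-\rho',t'+2\rho']$, some original read starts at a position at least $\mu(t',\rho')$, and some original read starts at a position at most $\mu(t',\rho')$.

Suppose $[t-\rho,t+2\rho]\subseteq I$. The maximality of $f$ gives $\beta(I,B)\le\ell_f$, and the speed bound gives $\ell_f\le\mu(t,\rho)+4\rho\le\beta(I,B)+4\rho$. Otherwise, an endpoint $t'$ of $I$ is within $2\rho$ of $t$, and $(t',4\rho)$ is a pin. Its two reads start within time $10\rho$ of $t$, so $|\ell_f-\mu(t',4\rho)|\le20\rho$. This proves the claim.

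*Inserting a detour.* Let $y$ be the least multiple of $\theta\rho$ with $y\ge\ell_f$. If $f$ is at $y$, the witness of $I$ is $(f,t)$. Otherwise, let $g>f$ be the last file with $r_g\le y$. The witness is then a new read of $g$, placed directly after $(f,t)$ and starting $\theta\rho$ later than it. Since $d(g,f')\le d(f,f')+2\theta\rho$ for all $f'$, the insertion needs at most $3\theta\rho$ extra time. To provide it, delay every read that starts at a time $t'>t$ by
$$3\theta\rho\,\max\{0,\;1-2(t'-t)/\rho\}.$$
Add these delays over all intervals of the round. At most two of them are positive at any time. A gap of length $\Delta$ between consecutive reads thus becomes at least $(1-12\theta)\Delta$, plus $3\theta\rho$ where a read is inserted. The new schedule is feasible once the speed is divided by $1-12\theta$.

After all rounds the speed is at most $1/(1-12\epsilon)\le v$. The same estimate keeps the original reads at least $\delta$ apart. In the last round, each interval therefore contains at most one of them.

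*Cost.* The detour of $I$ delays only the requests assigned to reads in $(t,t+\rho/2)$. At most $4B/\rho$ of them are released in $[t-\rho/2,t+\rho/2]$. The others have $F_q>\rho/2$, so there are at most $2B/\rho$ of them. The detour costs at most $18\theta B$. A round costs $O(\theta\Phi)$, and all rounds together cost $O(\epsilon\Phi)$.

Finally, move the $j$-th read from time $t_j$ to $\delta'(\lceil t_j/\delta'\rceil+j)$. No gap shrinks. There are at most $n(J+2)$ reads, so each is delayed by at most $\delta/2$.

From round $\Lambda$ onward, a read is delayed by at most $12\theta\Lambda+\delta/2\le(1-\theta)\Lambda$. Hence the witness of $I$, and all original reads that were in $I$ during that round, end up in $I^+$. In particular, an inserted read starts at most $2\Lambda\le4\Phi$ after an original one. Statements (a)–(c) follow. ∎

### 4.3 The Dynamic Program

Put $K=2/\epsilon+2$. A dyadic interval $I$ is *near* time $t$ if $t\le D(I)\le t+K|I|$. There are $O(\log n)$ such intervals.

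For a read $(f,t)$, let $\mathcal C(f,t)$ consist of the files at the following positions $y$. For some $\rho\in\mathcal R$, the position $y$ is a multiple of $\theta\rho$ within $(2K+1)\rho$ of $\ell_f$ or of an anchor of an interval near $t$. Then $|\mathcal C(f,t)|=O(\log^4n)$.

For integers $b,H\ge2$, let $\Gamma(t)$ contain the first $H$ multiples of $b^i\delta'$ that are at least $t$, for each $0\le i\le\lceil\log_b(6\Phi/\delta')\rceil$. This grid has two properties:

1. If $\gamma\in\Gamma(t)$ and $t\le t'\le\gamma$, then $\gamma\in\Gamma(t')$.
2. If $t\le D\le t+6\Phi$ and $D$ is a multiple of $\delta'$, then some $\gamma\in\Gamma(t)$ satisfies $D\le\gamma\le D+b(D-t)/(H-1)$.

For the second, take the least $i$ with $(H-1)b^i\delta'\ge D-t$ and round $D$ up to a multiple of $b^i\delta'$.

*Proof of Theorem 1.* We apply Lemma 1 with zero prices. A node is a triple $(f,t,G)$, where $t$ is as in Proposition 1(a) and $G:\Gamma(t)\to\mathcal C(f,t)\cup\{0\}$. The value $G(\gamma)$ is a promise to start reading a file numbered at least $G(\gamma)$ by time $\gamma$. The node has key $f$, and request $q$ has key $f_q$. The arcs are as follows:

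- From the source to $(f,t,G)$, if $vt\ge L-\ell_f$.
- From $(f,t,G)$ to $(f',t',G')$, if $v(t'-t)\ge d(f,f')$ and every $\gamma$ with $G(\gamma)>f$ satisfies $\gamma\ge t'$ and $G'(\gamma)\ge G(\gamma)$.
- From $(f,t,G)$ to the sink, if $G(\gamma)\le f$ for all $\gamma$.

The charge of $q$ at $(f,t,G)$ is $t-a_q$ if $f=f_q$. Otherwise it is $\min\{\gamma:G(\gamma)\ge f_q\}-a_q$, where an empty minimum is infinite.

*A path gives a schedule of no greater cost.* Perform its reads and all reads in passing. Suppose $q$ is charged at a node with $f<f_q\le G(\gamma)$. The arcs carry this promise forward until a node with file at least $f_q$ appears, at a time at most $\gamma$. Thus $f_q$ is read by time $\gamma$.

*The rounded schedule gives a cheap path.* For each of its reads $(f,t)$, consider the intervals near $t$ whose witness is this read or a later one. Their witness files lie in $\mathcal C(f,t)$ by Proposition 1(b). In the case $\rho=|I|$, this holds because the witness starts within distance $2K|I|$ of $\ell_f$.

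Let $G(\gamma)$ be the largest of these files with $D(I)\le\gamma$, or 0 if there is none. If $G(\gamma)>f$, the witness is a strictly later read. Its interval is then also near the next read, so the required arc exists.

Suppose $q$ is charged at $w=(f,t,G)$. This node is no later than the read assigned to $q$. If $f=f_q$, the charge is at most $F_q$. Otherwise, let $\Delta=a_q+F_q-t$, so that $0<\Delta\le F_q$. Let $\Lambda$ be the largest element of $\mathcal R$ not exceeding $\epsilon\Delta$, or $\delta$ if there is none. Take $I$ from Proposition 1(c).

The witness of $I$ comes after $w$. If $\Lambda=\delta$, this is part of (c). Otherwise it starts no earlier than $t+\Delta-2\Lambda>t$. Moreover, $t\le D(I)\le t+\Delta+2\Lambda\le t+K\Lambda$, so $I$ is near $t$. By the second grid property, the charge is at most
$$\Big(1+\frac b{H-1}\Big)\big(D(I)-a_q\big)\le\Big(1+\frac b{H-1}\Big)\big((1+2\epsilon)F_q+2\delta\big).$$
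The ratio is therefore $(1+b/(H-1))(1+O(\epsilon))$.

There are $n^{O(1)}(\log n)^{O(H(1+\log_bn))}$ nodes. For (a), take $b=2$ and $H=1+1/\epsilon$. For (b), use (a) if $\alpha<6$, and otherwise take $H=2$ and $b=\lfloor\alpha/2\rfloor-1$. ∎

## 5 A Matching Lower Bound Below Speed Two

ETH states that, for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{cm})$. By the sparsification lemma (Impagliazzo et al. 2001) and the linear reduction of Schaefer (1978), ETH rules out time $2^{o(m)}$ for 1-in-3-SAT with at most $m$ variables and $m$ clauses.

**Theorem 2 (Lower Bound).** *Assume ETH and fix $1\le v<2$. Let $\alpha(n)\ge2$ be a nondecreasing integer function, computable in time polynomial in $n$, with $\alpha(n)=(\log n)^{o(1)}$. For either objective, no $v$-speed $\alpha(n)$-approximation runs in time $n^{o(\log\log n/\log\alpha(n))}$. This holds even if every file is requested at most once, requested files have size one, and all numbers are polynomial in $n$.*

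The pending requests on the two sides of the head behave like two stacks. We define a two-stack machine in §5.1, program it in §5.2, and realize the program by requests in §5.3. The proof is completed in §5.4.

Throughout, $e$ is an absolute constant, a power of two fixed in §5.3. The parameter $k$ is a large power of two, and $p$ is a prime with $k^{1/e}\le p\le2k^{1/e}$. Multiplicative constants may depend on $e$ and $v$.

### 5.1 A Two-Stack Machine

The machine has a left and a right stack. An entry is a *bit* or a *register*. A register consists of $p$ bits numbered $1,\dots,p$. Its *value* is the largest index of a 1, or 0 if there is none. A program is a fixed sequence of the following instructions and their mirror images.

- **NEW:** push the bit 1 on the left.
- **PICK$(i,j)$**, with $0\le i,j\le2$ and $i+j\le3$: set to zero either the top $i$ bits on the left or the top $j$ bits on the right.
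- **DROP:** pop the top bit on the left, which must be 0.
- **WRITE:** pop $p$ bits from the right and push them on the left as bits $p,\dots,1$ of a register.
- **PROBE$(j)$:** set to zero either the top bit on the right or bits $1,\dots,j$ of the register on top of the left stack.
- **FREE:** pop the register on top of the left stack. If its value is not 0, this is a *fault*.

A *run* resolves all choices so that every DROP is valid. Faults are permitted. The *word* of the machine is the left stack from bottom to top, followed by the right stack from top to bottom. The *cursor* lies between the two.

**Lemma 2 (Circuits).** *Let a Boolean circuit of size $Z$ accept $R\subseteq\{0,1\}^j$. There is a program of length $(Z+j)^{O(1)}$ that touches only bits it creates and leaves $j$ bits on a chosen stack. Every member of $R$ is left by some run. Every run leaves a vector that is coordinatewise at least some member of $R$.*

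We use three macros.

**TILE$(R)$**, for $R\subseteq\{1,\dots,p\}^j$, applies Lemma 2 to the encodings of tuples of $R$ by unit vectors. It then writes $j$ registers on a chosen stack. Their values dominate a tuple of $R$, and each tuple can be written exactly, with a single 1 per register.

**CANCEL** removes the two top registers, one from each stack. It applies Lemma 2 to produce the complements of the unit vectors for $z$ and $p+1-z$, for some $z$. With these bits on the right, it executes PROBE$(j)$ and drops the $j$-th bit of the first vector, for $j=1,\dots,p$. It then moves the second vector to the left (see the proof of Lemma 2) and probes the right register in the same way. Finally, it frees both registers. A probe whose bit is 1 must clear that bit. Hence, if no fault occurs, the two values sum to at most $p+1$. Registers with values $z$ and $p+1-z$ can be canceled without faults.

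**SHIFT** moves a register from the right stack to the left. It executes TILE$(\{(z,p+1-z):1\le z\le p\})$ on the left, followed by CANCEL. Without faults, the new value is at least the old one, and equality is attainable. The opposite shift is symmetric.

### 5.2 A Fault-Tolerant Program

A *system of size $S$* has at most $S$ variables over $\mathbb F_p$ and at most $S$ equations $\sum_j\varphi_{ij}(x_j)=0$, where the functions $\varphi_{ij}$ are given by tables. Identify $\mathbb F_p$ with $\{1,\dots,p\}$, and represent a symbol $x$ by two registers with values $x$ and $p+1-x$.

We define a recursive program whose purpose is to push a solution on the left stack. A call on a system of size $S\le8e$ is a single TILE. Otherwise, put $w=S/16$. Split the variables into *packets* $x^1,\dots,x^{16}$ and the equations into 16 groups, each of size at most $w$.

Packets are stored with $w$ check symbols. To define them, pad the packet with zeros and regard it as $w/e$ elements of $\mathbb F_{p^e}$. Extend these to a systematic Reed–Solomon codeword of length $2w/e\le p^e$. The check symbols are $\mathbb F_p$-linear in the packet, and two different encoded packets differ in more than $w/e$ symbols.

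The call performs steps $(i,j)\in\{1,\dots,16\}^2$ in lexicographic order. Step $(i,j)$ replaces the adjacent packets $(y,x^j)$ of the word by $(x^j,y')$. Here $y'$ is $y$ plus the contribution of $x^j$ to the $i$-th group of equations. The boundary steps differ as follows:

- If $i=1$, there is no input $x^j$, and the output $x^j$ is chosen freely.
- If $j=1$, there is no input $y$, and it is taken to be zero.
- If $j=16$, there is no output $y'$, and it is required to be zero.
- If $i=16$, the output $x^j$ has no check symbols.

Each step is described by a system of size $S/2$. Its at most $8w$ variables are the outputs in order, followed by a copy of the inputs in reverse order. Its at most $6w$ equations express the check symbols, the copying of $x^j$, and the update of $y$.

To execute the step, shift the cursor to just before the inputs, call the program on this smaller system, and cancel the reversed copy against the inputs. At the end of the top call, which has size $k$, each output symbol is removed by a SHIFT and a CANCEL.

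A register has *level $S$* if it is freed by a macro issued directly by a call of size $S$. There are $256^i$ calls of size $S=k/2^i$, and each issues $O(S)$ macros directly. Thus there are $O(256^iS)$ registers of level $S$ and $k^{O(1)}$ macros in total. A call frees only registers created during that call.

**Proposition 2 (Fault Tolerance).** *Consider the program for a system of size $k$.*

*(a) If the system is solvable, some run has no faults and writes every register with a single 1.*

*(b) If some run has fewer than $S/(32e)$ faults of level $S$ for every $S$, then the system is solvable.*

*Proof.* A solution determines all packets and partial sums, and hence a solution for every recursive call. This proves (a).

For (b), consider a call of size $S$ during which $E$ faults occur. Summing over levels gives $E<S/(16e)=w/e$. We show by induction that the call's system has a solution such that all but at most $E$ output registers have at least their intended values. For a TILE, this is its defining property.

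In a larger call, each of the 256 recursive calls supplies a solution, which assigns intended values to its output registers. Follow each such register through its shifts as a single *token*. A token is *spoiled* if it starts below its intended value, or if a fault occurs when it is shifted or freed. At most $E$ tokens are spoiled.

When symbols $x$ and $x'$ are canceled and their four tokens are unspoiled, we obtain
$$x+(p+1-x')\le p+1,\qquad x'+(p+1-x)\le p+1.$$
Hence $x=x'$. Two encoded packets that are canceled against each other therefore differ in at most $E<w/e$ symbols, so they are equal. The 256 solutions agree on all packets and partial sums, and together they solve the system. Every unspoiled output has at least its intended value. ∎

### 5.3 Realizing the Machine

**Proposition 3 (Gap Instances).** *Given a system of size $k$ and an integer $\alpha\ge2$, one can construct in time $\alpha^{O(k)}$ a number $\Theta$ and a tape instance with $\alpha^{O(k)}$ requests, of the form stated in Theorem 2. If the system is solvable, then $\mathrm{OPT}^+\le\Theta$. Otherwise, every $v$-schedule has total adjusted response time greater than $\alpha\Theta$. The instance can be padded to any larger number $n$ of requests in time polynomial in $n$.*

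*Proof.* We first use weighted requests at points of a line, and convert them to files at the end. Since $v<2$, there is a constant $K$, divisible by 20, such that
$$v(2\rho+1)+1<4\rho(1-1/K)\qquad\text{for all }\rho\ge K.\tag{1}$$

*Appointments and slots.* We prescribe a timetable of unit-speed walks, waits, and slots. At every integer time of a walk or wait, a request of large weight $W$ is released at the prescribed position. These requests are *appointments*. A *slot* with center $c$ and radius $\rho\ge K$ consists of two appointments at $c$ that are $2\rho$ apart in time, with none between them.

Every other request represents a bit, and being unserved represents 1. Such a request is released, later *retired*, and is *live* until the end of a wait that follows its retirement. Walks and waits stay at distance at least $K$ from all live requests. In a slot, each live request is either *involved*, at distance between $(1-1/K)\rho$ and $\rho$ from $c$, or at distance at least $2\rho$ from $c$.

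A unit-speed head can serve all involved requests on either chosen side of a slot. Conversely, call a speed-$v$ trajectory *cheap* if its weighted cost is less than $W$. It then serves every appointment with delay less than 1. By (1), in each slot it serves involved requests on at most one side, and no other live request. Outside the slots it stays within distance 5 of the timetable and serves no live request. These statements remain true if each request is displaced by at most $1/10$.

*Positions.* Call a length of $2K$ a *unit*. In this and the next two steps, distances are in units. Let $Q=K^{2p+2}$, and let $h$ be $Q$ times one more than the maximum stack height. The $i$-th entry from the bottom of a stack has its *home* at distance $h-iQ$ from the origin, on the side of that stack. Bit $j$ of a register lies $K^{2j}$ beyond the home, away from the origin. The head starts at $h$ and returns to the origin before each instruction.

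*Transport.* Suppose the live request at $x$ is next to the head, and let $\lambda(x)$ be its distance to the nearest other live request or to $\pm h$. A *hop* moves its bit to an integer position $x'$ on the head's side of $x$, with $1\le|x-x'|\le\lambda(x)/2$. The head walks to the midpoint, and a new request is released at $x'$. A slot with ends $x$ and $x'$ follows, after which the old request is retired.

The weights will force the old request to be served by then. If it was unserved before the slot, the new one is therefore unserved afterward. A unit-speed head can copy the bit exactly.

A hop followed by a hop of one unit backward advances the bit by any integer distance up to $\lambda(x)/2-1$ and keeps the head on the same side of it. A single hop of one unit changes that side. All resting positions are multiples of 20, and $\lambda$ is concave between the neighboring live requests. Thus $O(\log h)$ hops *transport* the bit to any resting position between its neighbors, with the head ending on either chosen side.

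*Instructions.* These are realized as follows.

- NEW releases a request at the new home.
- DROP and FREE retire the requests of the top entry.
- WRITE transports the $p$ bits into the register, outermost position first.
- PICK transports the bits concerned to distance $20K$ from the origin on their own sides. If one stack supplies two bits, we start with that stack: park its top bit at the origin, place the second bit, and then place the top bit at distance $20(K-1)$. A slot of radius $20K$ at the origin follows, and the transports are then reversed.
- PROBE$(j)$ uses a slot of radius $K^{2j+1}$ whose outer end is bit $j$ of the register. The top bit of the other stack is transported to the inner end before the slot and back home after it. Register bits $1,\dots,j$ are involved, and all other live requests except the transported bit are at distance at least twice the radius.

*Waits and weights.* The *lifetime* $\Delta$ of an ordinary bit request is the time from its release to its retirement. The lifetime of a register runs from the release of its first request to its FREE. Let $P=k^{O(1)}$ be the number of ordinary bit requests, and put
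$$\omega=16\alpha P,\qquad \omega_S=C\alpha\,512^i\quad\text{for }S=k/2^i,$$
where $C$ is a large constant. The waits and weights are:

| Retired object | Following wait | Weight of each request |
|---|---|---|
| Ordinary bit request | $\omega\Delta$ | $\lceil W/(\omega\Delta)\rceil$ |
| Register of level $S$ | $\omega_S\Delta$ | $\lceil32eW/(S\omega_S\Delta)\rceil$ |

The total duration $T$ does not depend on the weights. Set $W=4\alpha kT$, so that rounding up at most doubles each weight.

*Duration.* Every circuit used in a macro has size $O(p^{c_1})$ for an absolute constant $c_1$, since it evaluates a constant number of tables and sums. Moreover, $\log h=O(p+\log k)=O(p)$. A macro therefore has $O(p^{c_2})$ slots and bit requests, where $c_2\ge1$ does not depend on $e$. Fix $e\ge2c_2$, so that this number is $O(\sqrt k)$.

Ordinary bit requests are retired within their TILE or CANCEL, before any FREE in it. Each retirement multiplies the time elapsed in that macro by at most $1+\omega$. Apart from the waits after FREE, a macro thus lasts at most $O(h\sqrt k)(1+\omega)^{O(\sqrt k)}\le\alpha^{O(k)}$.

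A FREE of level $S$ multiplies the time elapsed *in its own call* by at most $1+\omega_S$. Induction over the calls gives
$$T\le k^{O(1)}\alpha^{O(k)}\prod_i(1+\omega_{k/2^i})^{O(k/2^i)}\le\alpha^{O(k)},$$
because $\sum_i2^{-i}(\log\alpha+i+1)=O(\log\alpha)$. The total weight is also $\alpha^{O(k)}$.

*Solvable systems.* Follow the run of Proposition 2(a) at unit speed. Appointments cost nothing, and ordinary bit requests cost at most $2PW/\omega=W/(8\alpha)$.

In a register, the single 1 waits at most $\Delta$. Each 0 is served in the hop that releases it, and these hops are disjoint in time. The register thus costs at most $128eW/(S\omega_S)$. Level $S=k/2^i$ contributes $O(W/(C\alpha2^i))$ in total. For large $C$, the whole trajectory costs at most $W/(4\alpha)$.

*Unsolvable systems.* Suppose a trajectory is cheap. It serves every ordinary bit request by its retirement, since otherwise that request alone costs $W$. Define a run by choosing, in each PICK and PROBE, the side on which the trajectory serves requests, or either side if it serves none.

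By induction, every 1 of this run is represented by an unserved request. Every DROP is therefore valid. Each fault of level $S$ costs at least $32eW/S$, so there are fewer than $S/(32e)$ of them. By Proposition 2(b), the system is solvable.

*Conversion to a tape.* Return to the original lengths and translate the positions to $[0,X]$, so that the head starts at $X$. Replace each request by as many copies as its weight, and let $n$ be their number. To pad the instance, first increase the weight of an appointment.

Put $M=10n^3$ and multiply the release times by $M$. Give the requests at position $x$ distinct consecutive files of size one, starting at $Mx$. Fill the gaps with unrequested files, and end the tape after the last requested file.

If the unit-speed trajectory serves its $j$-th request at time $\tau_j$, read that file at time $M\tau_j+j(n+1)$. This is a 1-schedule with total flow time at most $M(W/(4\alpha)+1)\le\Theta:=MW/(2\alpha)$.

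Conversely, scale a $v$-schedule by $1/M$. It becomes a speed-$v$ trajectory for requests displaced by at most $1/10$. If the system is unsolvable, the schedule therefore costs at least $MW>\alpha\Theta$. ∎

### 5.4 Completing the Reduction

*Proof of Theorem 2.* Take a 1-in-3-SAT instance with at most $m$ variables and $m$ clauses. Put $g=\lfloor\log_4p\rfloor=\Theta(\log k)$, and choose the least $k$ with $kg\ge m$. Then $k\log k=\Theta(m)$.

Split the variables and the clauses into $k$ groups of at most $g$ each. Let the lowest $g$ binary digits of $x_j\in\mathbb F_p$ assign the $j$-th group of variables. For each group of clauses, impose
$$\sum_i4^{i-1}\big(\text{number of true literals in its $i$-th clause}-1\big)=0\pmod p.$$
The left side is a sum of functions of single variables. Its absolute value is less than $4^g\le p$, and each bracket lies in $\{-1,0,1,2\}$. It therefore vanishes exactly when every bracket does. We obtain an equivalent system of size $k$.

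Let $c$ be an integer such that Proposition 3 produces at most $\alpha^{ck}$ requests. Let $n\ge2$ be the least integer with $n\ge\alpha(n)^{ck}$. Minimality and monotonicity give $\log n=\Theta(k\log\alpha(n))$. Since $\log\alpha(n)=o(\log\log n)$, it follows that $\log\log n=O(\log k)$ and $\log n=o(m)$.

Construct the instance with gap $\alpha(n)$ and exactly $n$ requests, in time $2^{o(m)}$. A $v$-speed $\alpha(n)$-approximation returns a schedule of cost at most $\alpha(n)\Theta$ if and only if the formula is satisfiable. With the stated running time, it would do so in time $2^{o(k\log k)}=2^{o(m)}$, contradicting ETH. ∎

## 6 A Constant-Ratio Policy for a Much Faster Head

The lower bound relies on the head having to choose a side. A sufficiently fast head can visit both sides, which lets us optimize them separately.

**Theorem 3 (Constant Ratio).** *There is a polynomial-time $330$-speed $O(1)$-approximation for total flow time, measured at the ends of the reads.*

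*Proof.* Let $\mathrm{OPT}^+\le\Phi<2\,\mathrm{OPT}^+$ and $\delta=\Phi/n$. The policy has three steps.

*Step 1: fit a curve.* By linear programming, find a piecewise linear 1-Lipschitz function $X:[0,\infty)\to[0,L]$ with $X(0)=L$ that minimizes $\sum_q|X(a_q)-\ell_{f_q}|$. The position $X^*$ of an optimal unit-speed head is a 1-Lipschitz function with value at most $\Phi$, so the minimum is at most $\Phi$. The function $\psi=\delta+|X-X^*|/8$ is $\tfrac14$-Lipschitz and satisfies $\sum_q\psi(a_q)\le5\Phi/4$.

*Step 2: select sweeps.* A *sweep* is a pair $(t,\rho)$ of multiples of $\delta$ with $\delta\le\rho\le3\Phi$ and $t\in\bigcup_q[a_q,a_q+3\Phi]$. Its price is $\rho$ times the number of releases in $[t-\rho,t+\rho]$. Apply Lemma 1 twice to the sweeps, with all forward arcs and charges $t-a_q$:

- first with keys $X(t)-20\rho$ and $\kappa_q=\ell_{f_q}$;
- then with keys $-X(t)-20\rho$ and $\kappa_q=-r_{f_q}$.

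Select all sweeps on the two paths.

Both paths have value $O(\Phi)$. To see this, put $t_0=0$, $\rho_j=\delta\lfloor\psi(t_j)/\delta\rfloor$, and $t_{j+1}=t_j+\rho_j$. If $|t-t_j|\le\rho_j$, then $\psi(t)/\psi(t_j)\in[3/4,5/4]$. Each release therefore contributes $O(\psi(a_q))$ to the prices of $O(1)$ pairs $(t_j,\rho_j)$ and nothing to the others. For $\tau\in[t_j,t_{j+1})$, we have
$$|X^*(\tau)-X(t_{j+1})|\le\rho_j+8\psi(t_{j+1})\le20\rho_{j+1}.$$
Take $\tau$ to be the start of the optimal read for $q$ in the first application, and its end in the second. The pair $(t_{j+1},\rho_{j+1})$ then has key at most $\kappa_q$, and its charge is $O(\tau-a_q+\psi(a_q))$. Since $\psi(\tau)\le3\Phi/2$, this pair is a sweep. Keeping only these pairs gives a path of value $O(\Phi)$.

*Step 3: execute.* Let $\sigma(t)$ be the maximum of $\delta$, the distance from $X(t)$ to the nearest file boundary, and the quantities $\rho-|t-t'|$ over the selected sweeps $(t',\rho)$. This function is 1-Lipschitz. By Steps 1 and 2, $\sum_q\sigma(a_q)=O(\Phi)$.

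Each request has a time $\tau_q\ge a_q$ at which its whole file lies within $20\sigma(\tau_q)$ of $X(\tau_q)$. Indeed, let $t'$ and $t''$ be the times at which it is charged on the first and second path, and let $z$ be the midpoint of its file. If $X(t')\ge z$, take $t'$. If $X(t'')\le z$, take $t''$. Otherwise, take a time between them at which $X=z$, where $\sigma\ge s_{f_q}/2$. In all cases $\tau_q-a_q$ is at most the sum of the two charges.

The head follows $X$. Whenever it is free at a time $t$ and some unserved request has $\tau_q\le t$, it makes a *pass* of duration $\sigma(t)/2$. It reads all files contained in $[X(t)-41\sigma(t),X(t)+41\sigma(t)]$ and then rejoins $X$. The distance traveled is at most $165\sigma(t)$, so speed 330 suffices.

If $q$ is not served earlier, a pass starts either at $t=\tau_q$ or at the end $t$ of the pass in progress at $\tau_q$. The Lipschitz property gives $t-\tau_q\le\min\{\sigma(t),\sigma(\tau_q)\}$. Hence $\sigma(t)$ and $\sigma(\tau_q)$ are within a factor of two. This pass reads $f_q$ and ends by time $\tau_q+2\sigma(\tau_q)$.

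There are thus at most $n$ passes. The flow time of $q$ is at most $3(\tau_q-a_q)+2\sigma(a_q)$, and these bounds sum to $O(\Phi)$. ∎

## 7 Conclusions

We studied how head speed affects the cost of computing good flow-time schedules for equally weighted requests on a tape. Under ETH, for every fixed speed strictly between one and two, each constant ratio greater than one requires time $n^{\Theta(\log\log n)}$. In that range, polynomial time achieves every fixed positive power of $\log n$ as a ratio, but not $(\log n)^{o(1)}$. At a larger constant speed, polynomial time achieves a constant ratio for flow time.

Several questions remain open. Under ETH, the speed at which a polynomial-time constant ratio becomes possible lies between 2 and 330, and we do not know its value. We also do not know whether Theorem 3 extends to adjusted response times, or whether the algorithms extend to weights encoded in binary.

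## References

Afrati, F., Cosmadakis, S., Papadimitriou, C., Papageorgiou, G., Papakostantinou, N. (1986). The complexity of the travelling repairman problem. *RAIRO Theor. Inform. Appl.* 20.

Bansal, N., Chan, H.-L., Khandekar, R., Pruhs, K., Schieber, B., Stein, C. (2007). Non-preemptive min-sum scheduling with resource augmentation. *FOCS*.

Bar-Yehuda, R., Even, G., Shahar, S. (2005). On approximating a geometric prize-collecting traveling salesman problem with time windows. *J. Algorithms* 55.

Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Sgall, J., Stachowiak, G. (2013). Online control message aggregation in chain networks. *WADS*.

Cardonha, C., Cire, A. A., Villa Real, L. C. (2021). On approximate sequencing policies for linear storage devices. arXiv:2112.07018.

Cardonha, C., Villa Real, L. C. (2016). Online algorithms for the linear tape scheduling problem. *ICAPS*.

Cardonha, C., Villa Real, L. C. (2018). Theoretical and practical aspects of the linear tape scheduling problem. arXiv:1810.09005.

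Gao, J., Jia, S., Mitchell, J. S. B., Zhao, L. (2016). Approximation algorithms for time-window TSP and prize collecting TSP problems. *WAFR*.

Honoré, V., Simon, B., Suter, F. (2022). An exact algorithm for the linear tape scheduling problem. *ICAPS*; arXiv:2112.09384.

Im, S., Li, S., Moseley, B., Torng, E. (2015). A dynamic programming framework for non-preemptive scheduling problems on multiple machines. *SODA*.

Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Kalyanasundaram, B., Pruhs, K. (2000). Speed is as powerful as clairvoyance. *J. ACM* 47.

Kellerer, H., Tautenhahn, T., Woeginger, G. (1999). Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM J. Comput.* 28.

Lipton, R., Rose, D., Tarjan, R. (1979). Generalized nested dissection. *SIAM J. Numer. Anal.* 16.

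Marx, D. (2007). On the optimality of planar and geometric approximation schemes. *FOCS*.

McColl, W. (1981). Planar crossovers. *IEEE Trans. Comput.* 30.

Reed, I., Solomon, G. (1960). Polynomial codes over certain finite fields. *J. SIAM* 8.

Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Sitters, R. (2014). Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*; arXiv:1307.4289.

Tsitsiklis, J. (1992). Special cases of traveling salesman and repairman problems with time windows. *Networks* 22.

## Appendix: Proofs

*Proof of Lemma 1.* For nodes $u,u'$ and a key $x\ge\kappa_{u'}$, consider the $u$–$u'$ paths whose inner nodes have keys at least $x$. Let $V(u,u',x)$ be the minimum, over these paths, of the inner prices plus the charges of the requests with $t_u<a_q\le t_{u'}$ and $\kappa_q\ge\kappa_{u'}$. Each of these requests is charged after $u$ and no later than $u'$.

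If the path is a single arc, all of them are charged at $u'$. Otherwise, let $w$ be an inner node of minimum key. The best path for this $w$ has value
$$\operatorname{price}(w)+V(u,w,\kappa_w)+V(w,u',\kappa_w)+\sum_{\substack{t_u<a_q\le t_w\\ \kappa_{u'}\le\kappa_q<\kappa_w}}c(q,u').$$
Indeed, the requests in the sum cannot be charged at an inner node, and every other request belongs to exactly one of the two subproblems.

Minimize over the single arc, if it exists, and over all $w$ with $t_u<t_w<t_{u'}$ and $\kappa_w\ge x$. Only keys of nodes occur as $x$, so the recursion has polynomial size. The answer is $V(\text{source},\text{sink},-\infty)$. ∎

*Proof of Lemma 2.* Write subscripts $L$ and $R$ for the stack on which an instruction acts. The following operations act on the word at the cursor.

| Operation | Effect | Instructions |
|---|---|---|
| GUESS | insert $(0,1)$ or $(1,0)$ | NEW$_L$, NEW$_R$, PICK(1,1) |
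| CHECK | delete two bits that are not both 1 | PICK(1,1), DROP$_L$, DROP$_R$ |
| ERASE | delete a bit | PICK(0,1), DROP$_R$ |
| MOVE | move the cursor past a bit | NEW$_L$, PICK(1,1), DROP$_R$ |
| FORK | $x\mapsto(x,x)$ | NEW$_L$, NEW$_L$, PICK(2,1), DROP$_R$ |
| MAX | $(x,y)\mapsto x\vee y$ | NEW$_L$, PICK(1,2), DROP$_R$, DROP$_R$ |
| MIN | $(x,y)\mapsto x\wedge y$ | NEW$_L$, PICK(1,1), DROP$_R$, PICK(1,1), DROP$_R$ |

In each case, some run has exactly the stated effect, and every run gives outputs at least as large. Using MOVE and its mirror image, we can apply these operations anywhere among the program's own bits.

Define TWIST on adjacent bits $(x,y)$ as follows. Insert a GUESS $(u,u')$ between them, FORK both new bits, and CHECK the two outer pairs. If $x=1$, then $u=0$ and the second output is 1. Symmetrically, $y=1$ forces the first output to be 1. Thus every run outputs at least $(y,x)$. Moreover, any complementary pair that is at least $(y,x)$ can be output exactly.

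Represent a Boolean value $x$ by the pair $(x,\bar x)$. TWIST negates it. Forking both bits and twisting the middle two copies it. For a conjunction $w=x\wedge y$, apply TWIST, MIN, TWIST, and MAX:
$$(x,\bar x,y,\bar y)\to(\bar x,x,y,\bar y)\to(\bar x,w,\bar y)\to(w,\bar w,\bar y)\to(w,\bar w).$$
Some run follows this chain exactly. In every run, the first output is at least $w$ and the second is at least $\bar x\vee\bar y=\bar w$.

We can therefore compute the XOR of adjacent values as $\mathrm{NAND}(\mathrm{NAND}(x,u),\mathrm{NAND}(u,y))$, where $u=\mathrm{NAND}(x,y)$. We can exchange adjacent values by
$$(x,y)\to(x,\,x\oplus y,\,x\oplus y,\,y)\to(y,x).$$
With copying and exchanging, any circuit can be evaluated by a program of polynomial length.

Now GUESS $j$ input values and evaluate the circuit on copies of them. DROP the negated bit of the output, and ERASE everything except the positive bits of the inputs. Finally, move the cursor to the required side.

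In every run, each bit is at least its correct value for the guessed input. The DROP thus certifies that this input is in $R$, and the remaining bits dominate it. For each member of $R$, the exact run is valid and leaves that member. ∎
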